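# Bounded controls and the critical Sobolev exponent of two dimensional third grade fluids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the states that a two dimensional third grade fluid with Navier-slip boundary conditions can reach when a bounded control acts for an unlimited time. First, we show that a time-uniform $H^2$ estimate holds for data and controls of any size if and only if $\alpha_1^2<32\nu\beta$. Next, under this condition and for $s\ge3$, we prove that controls bounded in $H^{s-2}$ keep the state bounded in $H^s$ if and only if $s<3+\sqrt{32\nu\beta}/\alpha_1$. This exponent depends neither on the domain nor on the size of the control. Finally, we deduce that every smooth stationary force generates a global attractor, which is bounded in all Sobolev spaces below the critical one.

**MSC:** 35Q35, 35B41, 76A05, 76D55, 93B03

## 1. Introduction

This article asks how rough a non-Newtonian fluid can become when it is stirred for an arbitrarily long time by a control of bounded intensity. The fluid occupies a bounded plane domain, the control is a distributed force $U$, and the velocity $y$ obeys the third grade fluid equation
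$$
\partial_t v-\nu\Delta y+(y\cdot\nabla)v+\sum_j v^j\nabla y^j-(\alpha_1+\alpha_2)\operatorname{div}(A^2)-\beta\operatorname{div}(|A|^2A)=-\nabla\mathbf P+U, \tag{1.1}
$$
where $v=y-\alpha_1\Delta y$ and $A=\nabla y+\nabla y^T$. Here $\nu$ is the viscosity and $\alpha_1,\alpha_2,\beta$ are the material moduli of [6].

Tahraoui and Cipriano [18] solved the tracking problem for (1.1) with Navier-slip conditions on a finite interval $[0,T]$. Their linearized equation, their adjoint equation and their uniqueness threshold all rest on an $H^3$ bound for the admissible states, and the available bound deteriorates as $T$ grows. It is natural to ask whether this deterioration is real. In which Sobolev spaces is the reachable set bounded independently of the horizon? We show that the answer is governed by the dimensionless number
$$
r_*=\frac{\sqrt{32\nu\beta}}{\alpha_1}=\min_{\sigma>0}\frac{\nu+8\beta\sigma^2}{\alpha_1\sigma}.
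$$
Its meaning is the following. Where the strain rate is $\sigma$, the flow changes the wave number of a short wave at a rate of at most $\sigma$. It damps the quantity $\operatorname{curl}v$ carried by the wave at a rate of at least $(\nu+8\beta\sigma^2)/\alpha_1$. A stronger control stretches faster, but it also thickens the fluid, and the ratio of damping to stretching never falls below $r_*$.

Global solutions of (1.1) for large $H^2$ data are due to Busuioc and Iftimie [2, 3], who also proved in [3] that $H^3$ regularity propagates in two dimensions. Their $H^3$ estimate concerns finite time intervals, as does the stochastic control theory of [11]. Coulaud [4] described the large time behavior of small unforced solutions in the plane. Attractors are known for the parabolic model with $\alpha_1=0$, see [10]. For $\alpha_1,\beta>0$, we know of no earlier time-uniform $H^3$ bound under large persistent forcing.

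The closest results concern second grade fluids ($\beta=0$). In that case $\operatorname{curl}v$ solves a damped transport equation, and the uniform $H^3$ bound is immediate. Paicu, Raugel and Rekalo [14] proved on the torus that the attractor has some additional regularity, with a gain that depends on the size of the force. Renardy [16] pointed out that stagnation points limit the smoothness of viscoelastic stresses. For $\beta>0$, the cubic term makes the $H^3$ estimate critical. Once this is overcome, the same term yields a gain that is independent of the force and can be computed exactly.

We use several known ideas. Lemma 4.1 is a variant of the stability of the Hodge decomposition of Iwaniec and Sbordone [8]. The use of a Meyers exponent depending on the solution is inspired by Kaplický, Málek and Stará [9]. The counterexamples rely on the short wave method of [7, 12].

Section 2 formulates the problem and states the results. Section 3 rewrites the equation in terms of the vorticity. Section 4 proves the uniform estimates in $H^2$ and $H^3$. Section 5 extends them up to the critical exponent and treats the attractor. Section 6 shows that the thresholds are sharp.

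## 2. Formulation of the problem and main results

### 2.1. The state equation

Let $D\subset\mathbb R^2$ be a bounded, simply connected $C^\infty$ domain **which is not a disc**. We denote by $\eta$ the outer normal, by $\tau=\eta^\perp=(-\eta_2,\eta_1)$ the tangent and by $\kappa$ the curvature of $\partial D$. We complete (1.1) with
$$
\operatorname{div}y=0\ \text{ in }D,\qquad y\cdot\eta=0,\quad A\tau\cdot\eta=0\ \text{ on }\partial D,\qquad y(0)=y_0. \tag{2.1}
$$
The disc is excluded because there the force $U=x^\perp$ produces the unbounded rigid rotation $y=tx^\perp$. We assume
$$
\nu,\ \alpha_1,\ \beta>0,\qquad |\alpha_1+\alpha_2|\le\sqrt{24\nu\beta}, \tag{2.2}
$$
and we write $\alpha=\alpha_1$ and $s_*=3+r_*$. In two dimensions $A^2$ is a multiple of the identity, so $\alpha_2$ only affects the pressure.

### 2.2. Functional spaces and notations

The norm of $L^p(D)$ is $\|\cdot\|_p$ and the $L^2$ product is $(\cdot,\cdot)$. Let $W$ be the space of divergence free $H^2$ fields satisfying the boundary conditions in (2.1), and let $\widetilde W=W\cap H^3$. We write $\Delta_D^{-1}$ for the inverse of the Dirichlet Laplacian and $\mathcal D_t=\partial_t+y\cdot\nabla$. Repeated indices are summed. The data always satisfy
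$$
y_0\in\widetilde W,\qquad U\in L^2_{loc}([0,\infty);H^1). \tag{H}
$$

**Theorem 2.1** ([3, Thm. 1], [18, Lem. 2.4 and Thm. 4.1]). *Under* (H), *problem* (1.1), (2.1) *has a unique solution $y\in L^\infty_{loc}([0,\infty);\widetilde W)$. Any two such solutions satisfy*
$$
\sup_{[0,T]}\|y_1-y_2\|_{H^2}\le C\big(\|y_1(0)-y_2(0)\|_{H^2}+\|U_1-U_2\|_{L^2(0,T;L^2)}\big), \tag{2.3}
$$
*where $C$ depends on $T$ and on a bound for the data in $H^3\times L^2(0,T;H^1)$.*

### 2.3. Uniform exponents

We measure the intensity of a control by
$$
[U]_\rho=\sup_{t\ge0}\|U\|_{L^2(t,t+1;H^\rho)}.
$$

**Definition 2.1.** A number $s\ge2$ is a *uniform exponent* if for every $K>0$ there is $C$ such that, for all data satisfying (H),
$$
\|y_0\|_{H^s}+[U]_{s-2}\le K\quad\Longrightarrow\quad \sup_{t\ge0}\|y(t)\|_{H^s}\le C.
$$

The case $s=2$ is the setting of the existence theory of [3], and $s=3$ is that of the control problem of [18].

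### 2.4. Main results

**Theorem 2.2.**

1. *The exponent $2$ is uniform if and only if $\alpha_1^2<32\nu\beta$.*
2. *Assume $\alpha_1^2<32\nu\beta$. A real number $s\ge3$ is a uniform exponent if and only if*
$$
s<s_*=3+\frac{\sqrt{32\nu\beta}}{\alpha_1}.
$$

The negative statements follow from a more precise result, which holds for all moduli satisfying (2.2).

**Theorem 2.3.**

1. *Let $s\ge2$ and $|s-3|\ge r_*$. There is a control $U\in C^\infty(\overline D\times[0,\infty))$ with $\sup_t\|U(t)\|_{H^{s-2}}<\infty$ such that the solution starting from rest is smooth and*
$$
\limsup_{t\to\infty}t^{-1}\|y(t)\|_{H^s}>0.
$$
2. *Let $s>s_*$ and $\lambda_s=\frac{\nu}{\alpha_1}\big((s-3)^2r_*^{-2}-1\big)>0$. There are a smooth stationary force $\bar U$, a corresponding smooth steady state $\bar y$, and $c>0$ with the following property. For all $\delta,T>0$, some solution with force $\bar U$ and smooth initial datum satisfies*
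$$
\|y_0-\bar y\|_{H^s}\le\delta,\qquad \|y(T)-\bar y\|_{H^s}\ge c\,\delta\, e^{\lambda_sT}.
$$

**Corollary 2.4.** *Assume $\alpha_1^2<32\nu\beta$, and let $U\in C^\infty(\overline D)$ be independent of time. The solution semigroup has a compact global attractor in $\widetilde W$. This attractor is bounded in $H^s$ for every $s<s_*$, whatever the size of $U$.*

**Remark 2.1.**

1. The condition $\alpha_1^2<32\nu\beta$ means $r_*>1$. It follows from (2.2) when $\alpha_2\ge0$. Stronger restrictions of the same type appear in the monotonicity method of Paicu [13].
2. Under this condition, the states associated with the admissible set $\{\|U\|_{L^2(0,T;H^1)}\le K\}$ of [18] are bounded in $H^3$ independently of $T$.
3. When $\alpha_1^2\ge32\nu\beta$, we do not decide whether $3$ is uniform. Proposition 5.3 shows that, if it is, then so is every $s\in[3,s_*)$. We prove no positive result for $2<s<3$.

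The proof has four steps. We write the $H^2$ balance as a pointwise inequality plus Jacobians. This structure survives in $W^{2,p}$ for some $p>2$, which makes the $H^3$ estimate subcritical. We then reach $s_*$ by interpolating a family of linear equations with complex damping. Lastly, we place short waves at a stagnation point to prove Theorem 2.3.

## 3. The vorticity equation

This section collects the identities used later. Write $y=\nabla^\perp\psi=(-\partial_2\psi,\partial_1\psi)$ with $\psi=0$ on $\partial D$, and put
$$
\omega=\Delta\psi,\qquad a=(\partial_{11}\psi-\partial_{22}\psi,\ 2\partial_{12}\psi),\qquad m=\nu+\beta|A|^2=\nu+2\beta|a|^2.
$$
Then
$$
A=\begin{pmatrix}-a_2&a_1\\a_1&a_2\end{pmatrix},\qquad M:=2\nabla^2\psi-\omega I=\begin{pmatrix}a_1&a_2\\a_2&-a_1\end{pmatrix},\qquad \operatorname{div}M=(\operatorname{div}a,\operatorname{curl}a)=\nabla\omega.
$$
The eigenvalues of $A$ are $\pm|a|$, and
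$$
m\ge\sqrt{8\nu\beta}\,|a|=\tfrac12\alpha r_*|a|. \tag{3.1}
$$
Let $e\in C^\infty(\overline D;\mathbb R^2)$ equal $(-2\eta_1\eta_2,\eta_1^2-\eta_2^2)$ on $\partial D$. On the boundary we have $A\tau=M\eta$ and $\nabla^2\psi(\tau,\tau)=\kappa\partial_\eta\psi$. Hence the Navier condition gives
$$
M\eta\cdot\eta=0,\qquad a=(a\cdot e)e,\qquad \omega=2\kappa\,y\cdot\tau\qquad\text{on }\partial D. \tag{3.2}
$$

Define
$$
\zeta=-\alpha^{-1}\operatorname{curl}v=\Delta\omega-\omega/\alpha,\qquad w=\Delta_D^{-1}\zeta,\qquad h=\omega-w.
$$
Then $\Delta h=\omega/\alpha$ in $D$ and $h=2\kappa\,y\cdot\tau$ on $\partial D$. For $2\le p\le5$ and $\rho\ge0$, elliptic regularity yields
$$
\|h\|_{W^{1,p}}\le C\|y\|_{W^{1,p}},\qquad \|h\|_{H^{\rho+2}}\le C\|y\|_{H^{\rho+2}}. \tag{3.3}
$$
Since $\psi=\Delta_D^{-1}(w+h)$, interpolation of the lower order terms gives
$$
\|y\|_{W^{2,p}}\le C(\|\nabla w\|_p+\|y\|_{H^1}),\qquad \|y\|_{H^{\rho+3}}\le C(\|\zeta\|_{H^\rho}+\|y\|_{H^1}). \tag{3.4}
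$$

The curl of (1.1) reads
$$
\alpha\mathcal D_t\zeta+\operatorname{div}\operatorname{div}(mM)=-\operatorname{curl}U=\operatorname{div}U^\perp. \tag{3.5}
$$
With $E=(\partial_{11}-\partial_{22},2\partial_{12})$, we have $a=E\psi$, $E\cdot E=\Delta^2$ and $\operatorname{div}\operatorname{div}(mM)=E\cdot(ma)$. The differential of $a\mapsto ma$ is $mI+4\beta\,a\otimes a$. Thus
$$
\operatorname{div}\operatorname{div}(mM)=m\Delta^2\psi+4\beta M_{ij}M_{kl}\partial_{ijkl}\psi+Q, \tag{3.6}
$$
where $Q$ is a linear combination of products $a_i\,\partial a_j\,\partial a_k$. Consequently
$$
\alpha\mathcal D_t\zeta+m\zeta+4\beta N\zeta=f,\qquad Nu:=M_{ij}M_{kl}\partial_{ijkl}\Delta_D^{-2}u, \tag{3.7}
$$
with
$$
f=-\operatorname{curl}U-Q-m\Delta h-4\beta M_{ij}M_{kl}\partial_{ijkl}\Delta_D^{-1}h.
$$

**Remark 3.1.** The field $y$ is Lipschitz, divergence free and tangent to $\partial D$, so its flow preserves $D$ and the Lebesgue measure. If $u\in L^\infty_tL^p$ and $\mathcal D_tu\in L^1_tL^p$, then $u$ composed with the flow is absolutely continuous in $L^p$. Hence $\frac d{dt}\|u\|_p^p=p\int_D|u|^{p-2}u\cdot\mathcal D_tu$. This justifies the estimates for transported quantities below.

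The slip condition makes $N$ nonnegative up to lower order terms.

**Lemma 3.1.** *For $y\in\widetilde W$ and complex valued $u\in L^2(D)$,*
$$
\operatorname{Re}(Nu,u)\ge-C\|a\|_\infty\|a\|_{W^{1,4}}\|\nabla\Delta_D^{-1}u\|_4\|u\|_2 .
$$

*Proof.* We may take $u$ real and smooth. Put $\phi=\Delta_D^{-2}u$, $g=\Delta\phi$ and $c_{ijkl}=M_{ij}M_{kl}$. Subscripts on $\phi$ and $g$ denote derivatives. Write $\simeq$ for equality up to $C\int_D|M||\nabla M||\nabla^4\phi||\nabla g|$, which is an admissible error. Since $u=\Delta g$,
$$
(Nu,u)\simeq\int_{\partial D}Nu\,\partial_\eta g-\int_Dc_{ijkl}\phi_{ijkln}g_n .
$$
Let $\Theta=\phi_{jkln}$. As $g=0$ on $\partial D$, we have $\eta_ig_n-\eta_ng_i=0$ there. An integration by parts therefore gives $\int_Dc_{ijkl}(\partial_i\Theta\,g_n-\partial_n\Theta\,g_i)\simeq0$. Hence
$$
-\int_Dc_{ijkl}\phi_{ijkln}g_n\simeq-\int_Dc_{ijkl}g_{jkl}g_i\simeq\int_D(M:\nabla^2g)^2\ge0.
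$$
In the last step the boundary term vanishes, because $M_{ij}\eta_jg_i=(M\eta\cdot\eta)\partial_\eta g=0$.

On $\partial D$, (3.2) gives $Nu=4(M\tau\cdot\eta)^2\,\nabla^4\phi(\tau,\tau,\eta,\eta)$. Moreover $\phi=\Delta\phi=0$ there, so $\nabla^2\phi(\eta,\eta)=-\kappa\partial_\eta\phi$. Differentiating this identity twice along the boundary, we find $|Nu|\le C|a|^2\sum_{j\le3}|\nabla^j\phi|$ on $\partial D$. By the trace inequality,
$$
\Big|\int_{\partial D}Nu\,\partial_\eta g\Big|\le C\|a\|_\infty^2\|\phi\|_{H^3}\|\phi\|_{H^4}\le C\|a\|_\infty^2\|\nabla g\|_2\|u\|_2 .\qquad\square
$$

## 4. Uniform estimates in $H^2$ and $H^3$

In this section we assume $r_*>1$ and prove that $2$ and $3$ are uniform exponents. We use the projection $\Pi=\nabla\Delta_D^{-1}\operatorname{div}$, which is bounded on $L^q(D)$ uniformly for $q$ in compact subsets of $(1,\infty)$. Throughout,
$$
0\le\varepsilon\le\tfrac14,\qquad p=2+\varepsilon.
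$$

### 4.1. A differential inequality in $W^{2,p}$

**Lemma 4.1.** *Let $F\in L^p$ be positive, let $u\in W_0^{1,p}$ satisfy $|\nabla u|\le F$, and let $R\in L^p$ be divergence free. Then, with $C=C(D)$,*
$$
\Big|\int_DF^\varepsilon\,\nabla u\cdot R\Big|\le C\varepsilon\|F\|_p^{p-1}\|R\|_p .
$$

*Proof.* Normalize $\|F\|_p=\|R\|_p=1$. For complex $z$ with $|z|<1/2$, set
$$
\Phi(z)=\int_D(I-\Pi)(F^z\nabla u)\cdot|R|^{\varepsilon-z}R .
$$
Let $q=p/(1+\operatorname{Re}z)\in[4/3,9/2]$. The fields $F^z\nabla u$ and $|R|^{\varepsilon-z}R$ have norm at most $1$ in $L^q$ and $L^{q'}$, respectively. Hence $|\Phi|\le C$.

Restricting these two fields to the sets where $F$, respectively $|R|$, lies in $[1/j,j]$ produces entire functions of $z$. They obey the same bound and converge pointwise to $\Phi$, so $\Phi$ is holomorphic. Finally, $\Phi(0)=0$ because $\Pi\nabla u=\nabla u$, and $\Phi(\varepsilon)=\int_DF^\varepsilon\nabla u\cdot R$ because $\operatorname{div}R=0$. The Schwarz lemma gives the result. $\square$

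We now set
$$
G=\nabla w,\qquad F_0=1+|a|+|\nabla h|,\qquad F=2(|\nabla a|+F_0),\qquad L(t)=1+\|a(t)\|_\infty^2 .
$$
Note that $|G|=|\nabla\omega-\nabla h|\le F$.

**Lemma 4.2.** *There are $c,C>0$, depending only on $D,\nu,\alpha,\beta$, such that*
$$
\frac d{dt}\|G\|_p^p+c\int_DmF^p\le C\varepsilon L\|F\|_p^p+C\int_DmF_0^p+C\|U\|_p\|F\|_p^{p-1}. \tag{4.1}
$$

*Proof. Step 1: the balance law.* For almost every $t$, the function $\mathcal D_tw$ belongs to $H_0^1$ and satisfies $\Delta\mathcal D_tw=\mathcal D_t\zeta+\operatorname{div}(AG)$. By (3.5),
$$
\alpha\nabla\mathcal D_tw=\Pi Z,\qquad Z=\alpha AG-\operatorname{div}(mM)+U^\perp,\qquad \|Z\|_p\le CL\|F\|_p+\|U\|_p .
$$
Since $\mathcal D_tG_i=\partial_i\mathcal D_tw-\partial_iy_j\,G_j$, we obtain
$$
\frac\alpha p\frac d{dt}\|G\|_p^p=\int_D|G|^\varepsilon G\cdot\Big(\Pi Z-\frac\alpha2AG\Big).
$$
The inequality $x(1-x^\varepsilon)\le\varepsilon$ on $[0,1]$ gives $|(F^\varepsilon-|G|^\varepsilon)G|\le\varepsilon F^{p-1}$. We use it to replace the weight $|G|^\varepsilon$ by $F^\varepsilon$. We then remove $\Pi$ by Lemma 4.1, applied with $u=w$ and $R=(I-\Pi)Z$. The outcome is
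$$
\frac\alpha p\frac d{dt}\|G\|_p^p+\int_DF^\varepsilon\mathcal I\le C\varepsilon L\|F\|_p^p+C\|U\|_p\|F\|_p^{p-1}, \tag{4.2}
$$
where $\mathcal I=G\cdot\operatorname{div}(mM)-\frac\alpha2AG\cdot G$.

*Step 2: a pointwise inequality.* Let $\{f,g\}=\partial_1f\,\partial_2g-\partial_2f\,\partial_1g$ and $\Omega(a,b)=\{a_1,b_2\}-\{a_2,b_1\}$. For every vector field $b$,
$$
\operatorname{div}a\operatorname{div}b+\operatorname{curl}a\operatorname{curl}b=\nabla a:\nabla b+\Omega(a,b).
$$
If $b=\Psi(a)$, then $\Omega(a,b)=(\operatorname{div}\Psi)(a)\,J$ with $J=\det\nabla a$. The choices $b=a$ and $b=ma$ give
$$
|\nabla\omega|^2=|\nabla a|^2+2J,\qquad \nabla\omega\cdot\operatorname{div}(mM)\ge m|\nabla a|^2+(2\nu+8\beta|a|^2)J .
$$
Put $c_0=1-1/r_*>0$ and, from now on, $b=\big(c_0\nu+(1+c_0)\beta|a|^2\big)a$. Using $G=\nabla\omega-\nabla h$ and (3.1), we get
$$
\begin{aligned}
\mathcal I&\ge\nabla\omega\cdot\operatorname{div}(mM)-\frac m{r_*}|\nabla\omega|^2-CmF_0F\\
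&\ge c_0m|\nabla a|^2+\Omega(a,b)-CmF_0F .
\end{aligned}\tag{4.3}
$$

*Step 3: the Jacobians.* Let $\hat a=(a\cdot e)e$ and $\hat b=(b\cdot e)e$, and split
$$
\Omega(a,b)=\Omega(a-\hat a,b)+\Omega(\hat a,b-\hat b)+\Omega(\hat a,\hat b).
$$
By (3.2), both $a-\hat a$ and $b-\hat b$ vanish on $\partial D$. The gradients of $a,\hat a$ are bounded by $CF$, and those of $b,\hat b$ by $CLF$. Since $\{u,g\}=-\nabla u\cdot\nabla^\perp g$, Lemma 4.1 bounds the integrals of the first two terms against $F^\varepsilon$ by $C\varepsilon L\|F\|_p^p$.

In the third term, the coefficient of $\{a\cdot e,b\cdot e\}$ is $e_1e_2-e_2e_1=0$. Hence $|\Omega(\hat a,\hat b)|\le CmF_0F$.

We insert these bounds and (4.3) into (4.2). Then (4.1) follows from $|\nabla a|^2\ge F^2/8-F_0^2$ and Young's inequality. $\square$

### 4.2. Estimate in $H^2$

We repeatedly use the following form of Gronwall's lemma. If $X'+cX\le g$, with $g\ge0$ and $\sup_t\int_t^{t+1}g\le C_0$, then $X(t)\le e^{-c(t-t_0)}X(t_0)+C(c)C_0$.

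**Proposition 4.3.** *If $\|y_0\|_{H^2}+[U]_0\le K$, then*
$$
\sup_{t\ge0}\Big(\|y(t)\|_{H^2}^2+\int_t^{t+1}\big\||a|^2\big\|_{H^1}^2\Big)\le C(K). \tag{4.4}
$$

*Proof.* Testing (1.1) with $y$ gives
$$
\frac12\frac d{dt}\big(\|y\|_2^2+\alpha\|a\|_2^2\big)+\nu\|a\|_2^2+2\beta\|a\|_4^4=(U,y).
$$
Since $D$ is not a disc, no nonzero rigid motion is tangent to $\partial D$. Korn's inequality therefore reads $\|y\|_{W^{1,q}}\le C\|a\|_q$ for $q=2,4$. It follows that $\|y(t)\|_{H^1}$ and $\int_t^{t+1}\|y\|_{W^{1,4}}^4$ are bounded.

Now (4.1) with $\varepsilon=0$, together with (3.3), yields
$$
\frac d{dt}\|G\|_2^2+c\int_DmF^2\le C\big(1+\|y\|_{W^{1,4}}^4+\|U\|_2^2\big).
$$
The integral on the left controls both $\|G\|_2^2$ and $\||a|^2\|_{H^1}^2$. Gronwall's lemma, (3.4) and an integration over $(t,t+1)$ give (4.4). $\square$

### 4.3. Estimate in $W^{2,p}$

**Proposition 4.4.** *If $\|y_0\|_{H^3}+[U]_1\le K$, there is $p=p(K)>2$ such that $\sup_t\|y(t)\|_{W^{2,p}}\le C(K)$.*

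*Proof.* The constants below are independent of $\varepsilon$ and $T$. Put $Y=(1+\|G\|_p^p)^{1/p}$. By (3.3), (3.4) and (4.4), the quantities $Y$ and $\|F\|_p$ are comparable, and $\int_DmF_0^p\le C\|F_0\|_5^5\le C$. So (4.1) becomes
$$
Y'+2c_1Y\le C_1\varepsilon LY+C(1+\|U\|_{H^1}). \tag{4.5}
$$
Fix $T\ge1$ and define
$$
\Lambda=\sup_{0\le t\le T-1}\int_t^{t+1}L,\qquad \varepsilon=\frac{\varepsilon_0}\Lambda,\qquad \varepsilon_0=\min\Big(\frac14,\frac{c_1}{C_1}\Big).
$$
By Theorem 2.1, $1\le\Lambda<\infty$. For $0\le t'\le t\le T$ we have $\int_{t'}^t(C_1\varepsilon L-2c_1)\le c_1-c_1(t-t')$. Therefore
$$
Y+\|a\|_{W^{1,p}}\le C\quad\text{on }[0,T]. \tag{4.6}
$$

It remains to bound $\Lambda$. We use the Brezis–Wainger inequality [1] with explicit dependence on $\varepsilon$:
$$
\|g\|_\infty\le C\varepsilon^{-1}\rho^{\varepsilon/p}\|g\|_{W^{1,p}}+C|\log\rho|^{1/2}\|g\|_{H^1},\qquad 0<\rho\le\tfrac12 . \tag{4.7}
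$$
To check it, extend $g$ to $\mathbb R^2$ and let $g_B$ be its mean over $B=B(x,\rho)$. Hölder's inequality applied to $|g(x)-g_B|\le C\int_B|\nabla g(x')|\,|x-x'|^{-1}dx'$ gives the first term. The bound $\||B|^{-1}\mathbf 1_B\|_{H^{-1}}\le C|\log\rho|^{1/2}$ gives the second.

From (4.6) and (4.7) with $\rho=1/2$ we get $\|a\|_\infty\le C/\varepsilon$, and so $\||a|^2\|_{W^{1,p}}\le C/\varepsilon$. We apply (4.7) again, now to $g=|a|^2$ and with $\rho=\varepsilon^{2p/\varepsilon}$. Since $|\log\rho|\le C\varepsilon^{-3/2}$, we obtain
$$
L\le C+C\varepsilon^{-3/4}\big\||a|^2\big\|_{H^1}\quad\text{on }[0,T].
$$
Integrating over $(t,t+1)$ and using (4.4), we conclude that
$$
\Lambda\le C\Lambda^{3/4}. \tag{4.8}
$$
Thus $\Lambda\le\Lambda_0(K)$ for all $T$. With the fixed choice $\varepsilon=\varepsilon_0/\Lambda_0$, inequality (4.5) bounds $Y$ on $[0,\infty)$, and (3.4) finishes the proof. $\square$

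### 4.4. Estimate in $H^3$

**Proposition 4.5.** *If $\|y_0\|_{H^3}+[U]_1\le K$, then $\sup_t\|y(t)\|_{H^3}\le C(K)$.*

*Proof.* Take $p=2+\varepsilon$ from Proposition 4.4. Then $\|a\|_\infty\le C$. The Gagliardo–Nirenberg inequality and (3.4) give
$$
\|y\|_{W^{2,4}}^2\le C\|y\|_{W^{2,p}}^{p/2}\|y\|_{H^3}^{2-p/2}\le C(1+\|\zeta\|_2)^{1-\varepsilon/2}.
$$
We also have $\|f\|_2\le C(1+\|U\|_{H^1}+\|y\|_{W^{2,4}}^2)$ and, by Lemma 3.1, $(N\zeta,\zeta)\ge-C\|y\|_{W^{2,4}}^2\|\zeta\|_2$. Testing (3.7) with $\zeta$, we find
$$
\frac\alpha2\frac d{dt}\|\zeta\|_2^2+\nu\|\zeta\|_2^2\le C(1+\|\zeta\|_2)^{2-\varepsilon/2}+C\|U\|_{H^1}\|\zeta\|_2 . \tag{4.9}
$$
The inequalities of Young and Gronwall bound $\|\zeta\|_2$, and (3.4) applies. $\square$

## 5. Uniform estimates up to the critical exponent

We now regard (3.7) as a linear equation for $\zeta$. The assumption $r_*>1$ is not needed until Subsection 5.4.

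### 5.1. A family of linear equations

Fix an integer $k\ge1$, a real number $r\in(0,k]$ with $r<r_*$, and a field $y\in L^\infty(I;W\cap H^{k+2})$ on a time interval $I$. Constants may depend on the norm of $y$, but not on $I$. Set
$$
\varrho=\frac m{\alpha r_*},\qquad \gamma=\frac{(r_*-r)\nu}{\alpha r_*},\qquad \mathcal N=\frac{4\beta}\alpha N-\Gamma\Delta_D^{-1}.
$$
By (3.1), $\varrho\ge|a|/2$. We choose $\Gamma>0$ so large that
$$
\operatorname{Re}(\mathcal Nu,u)\ge-\tfrac\gamma2\|u\|_2^2 .
$$
This is possible by Lemma 3.1, because $\|\nabla\Delta_D^{-1}u\|_4^2\le C\|\nabla\Delta_D^{-1}u\|_2\|u\|_2$ and $-(\Delta_D^{-1}u,u)=\|\nabla\Delta_D^{-1}u\|_2^2$.

For $z\in\mathbb C$, let $S_z(t,t')$ be the solution operator of
$$
\mathcal D_tu+(z+r_*-r)\varrho\,u+\mathcal Nu=0. \tag{5.1}
$$
The flow of $y$ consists of $C^k$ diffeomorphisms of $\overline D$, and $\varrho$ and $\mathcal N$ act boundedly on $L^2$ and on $H^k$. Picard iteration along the flow therefore defines $S_z(t,t')$ on both spaces, as an entire function of $z$. For $\operatorname{Re}z\ge0$, testing (5.1) with $u$ gives
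$$
\|S_z(t,t')\|_{\mathcal L(L^2)}\le e^{-\gamma(t-t')/2},\qquad t\ge t'. \tag{5.2}
$$

**Proposition 5.1.** *For $t\ge t'$, we have $\|S_r(t,t')\|_{\mathcal L(H^r)}\le Ce^{-\gamma(t-t')/4}$.*

### 5.2. Proof of Proposition 5.1

Lower order terms will be measured by
$$
|u|_*:=\|u\|_{W^{k-1,4}}\le C\|u\|_{H^k}^{1-\frac1{2k}}\|u\|_2^{\frac1{2k}}. \tag{5.3}
$$
The coefficients $y$, $\varrho$ and $M\otimes M$ are bounded in $W^{k,4}$. With $\phi=\Delta_D^{-2}u$, we also have $\|\phi\|_{W^{k+3,4}}\le C|u|_*$. So, when (5.1) is differentiated $k$ times, every term containing at most $k-1$ derivatives of $u$, or at most $k+3$ derivatives of $\phi$, is bounded in $L^2$ by $C(1+|z|)|u|_*$.

**Lemma 5.2.** *Let $P$ be a differential operator of order $k$ with smooth coefficients. Assume that, near $\partial D$, it is either zero or the $k$-th power of a vector field tangent to $\partial D$. Then, for $u\in H^k$,*
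$$
\|P\phi-\Delta_D^{-2}Pu\|_{H^4}\le C_P|u|_*,\qquad \operatorname{Re}(PNu,Pu)\ge-C_P|u|_*\|u\|_{H^k}.
$$

*Proof.* Both $P\phi$ and $P\Delta\phi$ vanish on $\partial D$. Hence $g=P\phi-\Delta_D^{-2}Pu$ solves
$$
\Delta^2g=[\Delta^2,P]\phi\ \text{ in }D,\qquad g=0,\quad \Delta g=[\Delta,P]\phi\ \text{ on }\partial D.
$$
Elliptic regularity gives $\|g\|_{H^4}\le C_P\|\phi\|_{H^{k+3}}$, which proves the first claim. It implies $\|PNu-NPu\|_2\le C_P|u|_*$. The second claim follows from Lemma 3.1 applied to $Pu$, since $\|\nabla\Delta_D^{-1}Pu\|_4\le C\|Pu\|_{W^{-1,4}}\le C_P|u|_*$. $\square$

Normal derivatives do not commute with $N$ in this sense. We compensate by giving a large weight to the tangential derivatives in a thin boundary layer.

In a fixed collar of $\partial D$, use the arclength $\ell$ of the nearest boundary point and the distance $d$ to $\partial D$ as coordinates. Given a small $\theta>0$, choose a smooth function $\vartheta(d)$ such that
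$$
\vartheta=0\ \text{ near }d=0,\qquad \vartheta=\pi/2\ \text{ for }d\ge\theta^2,\qquad d\,|\vartheta'(d)|\le\theta .
$$
It exists because $1/d$ is not integrable at $0$. Put $\chi=\cos\vartheta$, $\chi_0=\sin\vartheta$ and $P=\chi\partial_\ell^k$.

Let $u$ be an $H^k$ solution of (5.1) with $\operatorname{Re}z=k$. Then $\operatorname{Re}(z+r_*-r)\varrho\ge k\varrho+\gamma$. Denoting by $\nabla^ku$ the full tensor of derivatives of order $k$, we write
$$
X=\|\nabla^ku\|_2,\qquad Y=\|Pu\|_2,\qquad \mathcal R=(1+|z|)\,|u|_*\|u\|_{H^k}.
$$
Until Step 3, constants without subscripts do not depend on $\theta$ or on the parameter $\delta$ introduced below.

*Step 1: tangential derivatives.* Write $y\cdot\nabla=y^\ell\partial_\ell+y^d\partial_d$. Up to a term bounded in $L^2$ by $C|u|_*$,
$$
\mathcal D_tPu-P\mathcal D_tu=-k(\partial_\ell y^\ell)Pu-k\chi(\partial_\ell y^d)\,\partial_d\partial_\ell^{k-1}u+y^d\chi'(d)\,\partial_\ell^ku .
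$$
On $\partial D$ we have $y^d=\partial_\ell y^d=0$ and $\partial_\ell y^\ell=\frac12A\tau\cdot\tau$. Since $y$ is bounded in $C^{1,1/2}$, on the support of $\chi$ we get
$$
|\partial_\ell y^\ell|\le\varrho+C\theta,\qquad |\partial_\ell y^d|+|y^d\chi'|\le C\theta .
$$
Together with Lemma 5.2, this gives
$$
\tfrac12(Y^2)'+\gamma Y^2\le C\theta X^2+C_\theta\mathcal R. \tag{5.4}
$$

*Step 2: all derivatives.* The principal part of $[\nabla^k,y\cdot\nabla]u$ consists of $\nabla y$ acting on each of the $k$ indices of $\nabla^ku$. Its real scalar product with $\nabla^ku$ is at most $k\frac{|a|}2|\nabla^ku|^2\le k\varrho|\nabla^ku|^2$ in absolute value. We split the term containing $N$ with $\chi_0^2+\chi^2=1$, and apply Lemma 5.2 to the components of $\chi_0\nabla^k$. This yields
$$
\tfrac12(X^2)'+\gamma X^2\le CX\|\chi\nabla^kNu\|_2+C_\theta\mathcal R .
$$
In the collar,
$$
M=M_{\eta\eta}(\eta\otimes\eta-\tau\otimes\tau)+M_{\tau\eta}(\tau\otimes\eta+\eta\otimes\tau),
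$$
and $|M_{\eta\eta}|\le C\theta$ on the support of $\chi$, by (3.2). So each top order term of $\nabla^kNu$ carries either this small factor or a tangential derivative. Hence
$$
\|\chi\nabla^kNu\|_2\le C\theta\|u\|_{H^k}+C\|\partial_\ell(\chi\phi)\|_{H^{k+3}}+C_\theta|u|_* .
$$

For $g$ supported in the half of the collar adjacent to $\partial D$, and for $0<\delta<1$, we have
$$
\|\partial_\ell g\|_{H^{k+3}}\le C\delta\|g\|_{H^{k+4}}+C\delta^{1-k}\|\partial_\ell^kg\|_{H^4}.
$$
Indeed, extend $g$ across $d=0$ by a higher order reflection, which commutes with $\partial_\ell$. In Fourier variables the claim then follows from $|\xi_1|\langle\xi\rangle^{k+3}\le\delta\langle\xi\rangle^{k+4}+\delta^{1-k}|\xi_1|^k\langle\xi\rangle^4$.

We take $g=\chi\phi$. Then $\|g\|_{H^{k+4}}\le C\|u\|_{H^k}+C_\theta|u|_*$. Moreover $\partial_\ell^kg=P\phi$, and $\|P\phi\|_{H^4}\le CY+C_\theta|u|_*$ by Lemma 5.2. We arrive at
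$$
\tfrac12(X^2)'+\gamma X^2\le C(\delta+\theta)X^2+C\delta^{1-k}XY+C_{\theta,\delta}\mathcal R. \tag{5.5}
$$

*Step 3: decay in $H^k$.* First choose $\delta$ with $C\delta\le\gamma/8$. Then choose $B\ge1$ such that $C\delta^{1-k}XY\le\frac\gamma8X^2+\frac\gamma2BY^2$. Finally, choose $\theta$ with $C\theta(1+B)\le\gamma/8$. By (5.3) and Young's inequality, any fixed multiple of $\mathcal R$ is at most $\frac\gamma8X^2+C(1+|z|)^{4k}\|u\|_2^2$. Adding (5.5) to $B$ times (5.4), we see that $\mathcal E=X^2+BY^2$ satisfies
$$
\mathcal E'+\gamma\mathcal E\le C(1+|z|)^{4k}\|u\|_2^2 .
$$
In view of (5.2), we deduce
$$
\|S_z(t,t')\|_{\mathcal L(H^k)}\le C(1+|z|)^{2k}e^{-\gamma(t-t')/4},\qquad \operatorname{Re}z=k. \tag{5.6}
$$

*Step 4: interpolation.* If $r=k$, we are done. Otherwise, consider the entire family $e^{(z-r)^2}S_z(t,t')$. By (5.2) and (5.6), it is bounded by $Ce^{-\gamma(t-t')/4}$ in $\mathcal L(L^2)$ on the strip $0\le\operatorname{Re}z\le k$, and in $\mathcal L(H^k)$ on the line $\operatorname{Re}z=k$. Since $[L^2,H^k]_{r/k}=H^r$, interpolation of analytic families in the manner of Stein [17] (see [5]) gives the claim at $z=r$. $\square$

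### 5.3. Estimate in $H^s$ for the state

**Proposition 5.3.** *Let $3<s<s_*$. If $\|y_0\|_{H^s}+[U]_{s-2}+\sup_t\|y(t)\|_{H^3}\le K$, then $\sup_t\|y(t)\|_{H^s}\le C(K,s)$.*

*Proof.* Suppose that $y$ is bounded in $H^{\rho+3}$ for some $\rho\in\{0,\frac12,1,\dots\}$ with $\rho<s-3$. Put $r=\min(\rho+\frac12,s-3)$ and $k=\lfloor\rho\rfloor+1$. The hypotheses of Subsection 5.1 hold, and (3.7) is equation (5.1) with $z=r$ and a source term. By uniqueness in $L^2$,
$$
\zeta(t)=S_r(t,t_0)\zeta(t_0)+\int_{t_0}^tS_r(t,t')\big(\alpha^{-1}f-\Gamma w\big)(t')\,dt'. \tag{5.7}
$$
Here $a$ is bounded in $H^{\rho+2}$, and the product of two $H^{\rho+1}$ functions lies in $H^{\rho+1/2}$. Thus $Q$ is bounded in $H^r$. The same is true of $w$ and, by (3.3), of the terms of $f$ containing $h$. Finally, $[\operatorname{curl}U]_r\le CK$.

Proposition 5.1 and (5.7) with $t_0=0$ show that $\zeta$ is bounded in $H^r$. By (3.4), $y$ is bounded in $H^{r+3}$. Starting from $\rho=0$, we reach $H^s$ in finitely many steps. $\square$

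### 5.4. Proof of Corollary 2.4

Let $\mathcal B\subset\widetilde W$ be bounded. By Proposition 4.5, its orbit is bounded. We say that an estimate holds *eventually* if it holds for all $y_0\in\mathcal B$ and $t\ge t(\mathcal B)$, with constants independent of $\mathcal B$.

In each use of Gronwall's lemma above, the initial value is forgotten exponentially fast. Hence (4.4) and (4.5) hold eventually. We repeat the proof of Proposition 4.4 with the finite number
$$
\Lambda=1+\limsup_{t\to\infty}\ \sup_{y_0\in\mathcal B}\int_t^{t+1}L .
$$
Then (4.6) holds eventually, and (4.8) holds with a constant independent of $\mathcal B$. So (4.9) holds eventually, with $\varepsilon$ independent of $\mathcal B$. This gives a bounded absorbing set in $\widetilde W$.

Next, take $k=1$ and $r=1/2$ in (5.7). By (5.2) and Proposition 5.1, $\zeta(t)$ is the sum of a term that is exponentially small in $L^2$ and a term that is bounded in $H^{1/2}$. Applying (3.4) to differences, we see that the semigroup is asymptotically compact in $\widetilde W$. By (2.3), each solution map has a closed graph. A semigroup with these three properties has a compact invariant global attractor, by the theorem of Pata and Zelik [15].

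Every point of the attractor lies on a complete trajectory bounded in $H^3$. Along such a trajectory we let $t_0\to-\infty$ in (5.7). The first term tends to zero in $L^2$, and the induction in Proposition 5.3 gives the bound in $H^s$ for each $s<s_*$. $\square$

## 6. Sharpness of the thresholds

In this section we prescribe the flow and compute the control. Let $\mathcal F(\psi)$ denote the left hand side of (3.5). Sobolev norms of compactly supported functions are taken on $\mathbb R^2$. If $\psi$ is smooth and compactly supported in $D$, then, $D$ being simply connected, $y=\nabla^\perp\psi$ solves (1.1), (2.1) with
$$
U=-\nabla^\perp\Delta_D^{-1}\mathcal F(\psi),\qquad \|U\|_{H^{\rho+1}}\le C\|\mathcal F(\psi)\|_{H^\rho}\quad(\rho\ge-1). \tag{6.1}
$$

### 6.1. Short waves at a stagnation point

Fix $s\ge2$, $\sigma\in\mathbb R$ and a ball $B\Subset D$, whose center we take as the origin. Let $\bar\psi\in C_c^\infty(D)$ equal $-\sigma x_1x_2$ on $B$. Then $\bar y=\nabla^\perp\bar\psi$ equals $(\sigma x_1,-\sigma x_2)$ on $B$. Set
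$$
\mu=\frac{\nu+8\beta\sigma^2}\alpha,\qquad \lambda=(s-3)\sigma-\mu .
$$
A direct computation gives
$$
\max_{\sigma\in\mathbb R}\lambda=\frac\nu\alpha\Big(\frac{(s-3)^2}{r_*^2}-1\Big). \tag{6.2}
$$

Let $T>0$ and $\theta\in C^\infty([0,T])$. Choose $\varphi\in C_c^\infty(\mathbb R^2)$ with $\|\varphi\|_2=\sqrt2$, such that $\varphi_t(x)=\varphi(e^{-\sigma t}x_1,e^{\sigma t}x_2)$ is supported in $\frac12B$ for $0\le t\le T$. Define
$$
\xi=ne^{\sigma t},\qquad \zeta_n=n^{3-s}e^{-\mu t}\varphi_t\sin(\xi x_2),\qquad \psi_n=\theta(t)\,\xi^{-4}\zeta_n,\qquad z_n=\nabla^\perp\psi_n .
$$
Note that $n^{3-s}e^{-\mu t}=\xi^{3-s}e^{\lambda t}$. By Plancherel's theorem, for each real $\rho$ and uniformly on $[0,T]$ as $n\to\infty$,
$$
\|\zeta_n\|_{H^{\rho-3}}=\xi^{\rho-s}e^{\lambda t}(1+o(1)),\qquad \|z_n\|_{H^\rho},\ \|\Delta z_n\|_{H^{\rho-2}}=|\theta|\,\xi^{\rho-s}e^{\lambda t}(1+o(1)). \tag{6.3}
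$$

**Lemma 6.1.** *For each $\rho\ge-1$ there is $C$, independent of $n$, such that on $[0,T]$*
$$
\big\|\mathcal F(\bar\psi+\psi_n)-\mathcal F(\bar\psi)-\alpha\theta'\zeta_n\big\|_{H^\rho}\le Cn^{\rho+2-s}.
$$

*Proof.* On $B$, the background flow has $\omega=0$, $a=(0,-2\sigma)$ and $m=\alpha\mu$. By (3.6), the part of $\mathcal F(\bar\psi+\psi_n)-\mathcal F(\bar\psi)$ that is linear in $\psi_n$ equals
$$
(\partial_t+\bar y\cdot\nabla)(\alpha\Delta^2\psi_n-\Delta\psi_n)+\alpha\mu\Delta^2\psi_n+64\beta\sigma^2\partial_1^2\partial_2^2\psi_n .
$$
Call a *remainder* any sum of terms $n^{2-s}g_n(t,x)e^{\pm i\xi x_2}$, where $g_n$ is supported in $\frac12B$ and is bounded, with all its derivatives, uniformly in $n$. A remainder is $O(n^{\rho+2-s})$ in $H^\rho$ for every real $\rho$. The operator $\partial_t+\bar y\cdot\nabla$ preserves remainders, because it annihilates the phase $\xi x_2$.

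The functions $\Delta^2\psi_n-\theta\zeta_n$, $\Delta\psi_n$ and $\partial_1^2\partial_2^2\psi_n$ are remainders. Also $(\partial_t+\bar y\cdot\nabla+\mu)\zeta_n=0$. So the linear part equals $\alpha\theta'\zeta_n$ plus a remainder.

The nonlinear part consists of $\operatorname{div}\big(z_n(\alpha\Delta^2\psi_n-\Delta\psi_n)\big)$ and of second derivatives of quadratic and cubic expressions in $\nabla^2\psi_n$. Since $\|\nabla^j\psi_n\|_\infty\le C_jn^{j-s-1}$, its $H^\rho$ norm is $O(n^{\rho+4-2s})$ for $\rho\ge-1$. This suffices, as $s\ge2$. $\square$

### 6.2. Proof of Theorem 2.3

*Part 1.* Since $|s-3|\ge r_*$, (6.2) allows us to choose $\sigma$ with $\lambda=0$. On $[0,1]$, let $\psi$ pass smoothly from $0$ to $\bar\psi$, with $\psi=\bar\psi$ near $t=1$.

Fix $\theta_0\in C_c^\infty(0,1)$ with $\theta_0(1/2)=1$. On $[2^j,2^{j+1}]$, $j\ge0$, put $\psi(t)=\bar\psi+\psi_{n_j}(t-2^j)$, where the wave is built with $T=2^j$ and $\theta(t)=T\theta_0(t/T)$. The function $\psi$ is smooth, and $\theta'$ is bounded independently of $j$.

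By Lemma 6.1 with $\rho=s-3$ and by (6.3), we can take $n_j$ so large that
$$
\|\mathcal F(\psi)\|_{H^{s-3}}\le\|\mathcal F(\bar\psi)\|_{H^{s-3}}+2\alpha\|\theta_0'\|_\infty+1\quad\text{on }[2^j,2^{j+1}]
$$
and
$$
\|y(3\cdot2^{j-1})-\bar y\|_{H^s}\ge2^{j-1}.
$$
The control defined by (6.1) has the required properties.

*Part 2.* Choose $\sigma$ attaining the maximum in (6.2), so that $\lambda=\lambda_s$, and take $\theta\equiv\delta/2$. Let $\bar U$ and $U_n$ be the controls that (6.1) associates with $\bar\psi$ and $\bar\psi+\psi_n$. By Lemma 6.1, $U_n$ is bounded in $H^1$ and $\|U_n-\bar U\|_2\le Cn^{1-s}$ on $[0,T]$.

Let $y_n$ be the solution with force $\bar U$ and initial datum $\bar y+z_n(0)$. For large $n$, this datum lies within $\delta$ of $\bar y$ in $H^s$, so it is bounded in $H^3$. Then (2.3) gives
$$
\|y_n(T)-\bar y-z_n(T)\|_{H^2}\le Cn^{1-s}=o\big(\|\Delta z_n(T)\|_2\big).
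$$
Therefore, at time $T$ and for large $n$,
$$
\tfrac12\|\Delta z_n\|_2^2\le\big(\Delta(y_n-\bar y),\Delta z_n\big)\le C(D,s)\,\|y_n-\bar y\|_{H^s}\|\Delta z_n\|_{H^{2-s}}.
$$
By (6.3) with $\rho=2$ and $\rho=4-s$, we conclude that $\|y_n(T)-\bar y\|_{H^s}\ge c\,\delta e^{\lambda_sT}$, with $c=c(D,s)$. $\square$

### 6.3. Proof of Theorem 2.2

If $r_*>1$, Propositions 4.3, 4.5 and 5.3 show that $2$ and every $s\in[3,s_*)$ are uniform exponents. The first part of Theorem 2.3 shows that no $s\ge s_*$ is uniform, and that $2$ is not uniform when $r_*\le1$. $\square$

## References

[1] H. Brezis, S. Wainger, A note on limiting cases of Sobolev embeddings and convolution inequalities, *Comm. Partial Differential Equations* 5 (1980).

[2] V. Busuioc, D. Iftimie, Global existence and uniqueness of solutions for the equations of third grade fluids, *Int. J. Non-Linear Mech.* 39 (2004).

[3] A. V. Busuioc, D. Iftimie, A non-Newtonian fluid with Navier boundary conditions, *J. Dynam. Differential Equations* 18 (2006).

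[4] O. Coulaud, Asymptotic profiles for the third grade fluids equations, arXiv:1402.5779.

[5] M. Cwikel, S. Janson, Interpolation of analytic families of operators, *Studia Math.* 79 (1984).

[6] R. L. Fosdick, K. R. Rajagopal, Thermodynamics and stability of fluids of third grade, *Proc. Roy. Soc. London Ser. A* 369 (1980).

[7] S. Friedlander, M. M. Vishik, Instability criteria for the flow of an inviscid incompressible fluid, *Phys. Rev. Lett.* 66 (1991).

[8] T. Iwaniec, C. Sbordone, Weak minima of variational integrals, *J. Reine Angew. Math.* 454 (1994).

[9] P. Kaplický, J. Málek, J. Stará, Global-in-time Hölder continuity of the velocity gradients for fluids with shear-dependent viscosities, *NoDEA* 9 (2002).

[10] K. Kinra, F. Cipriano, Well-posedness and asymptotic analysis of a class of 2D and 3D third-grade fluids in bounded and unbounded domains, *J. Evol. Equ.* 25 (2025), article 71.

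[11] K. Kinra, F. Cipriano, Global-in-time optimal control of stochastic third-grade fluids with additive noise, arXiv:2506.14145.

[12] A. Lifschitz, E. Hameiri, Local stability conditions in fluid dynamics, *Phys. Fluids A* 3 (1991).

[13] M. Paicu, Global existence in the energy space of the solutions of a non-Newtonian fluid, *Physica D* 237 (2008).

[14] M. Paicu, G. Raugel, A. Rekalo, Regularity of the global attractor and finite-dimensional behavior for the second grade fluid equations, *J. Differential Equations* 252 (2012).

[15] V. Pata, S. Zelik, A result on the existence of global attractors for semigroups of closed operators, *Commun. Pure Appl. Anal.* 6 (2007).

[16] M. Renardy, A comment on smoothness of viscoelastic stresses, *J. Non-Newtonian Fluid Mech.* 138 (2006).

[17] E. M. Stein, Interpolation of linear operators, *Trans. Amer. Math. Soc.* 83 (1956).

[18] Y. Tahraoui, F. Cipriano, Optimal control of two dimensional third grade fluids, arXiv:2206.15334.
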